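# Sharp Minimax Theory for Randomized Experiments with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax risk of estimating the sample average treatment effect for $n$ units with $d$ Gaussian covariates, where $d/n\to\gamma\in(0,1)$. The design and the estimator are both arbitrary. The potential outcomes are chosen by an adversary who sees the covariates and is limited only by bounds on analysis-of-variance mean squares. We show that this risk is asymptotically equal to the variance of the best *deterministic* assignment in a correctly specified Gaussian linear model. Protection against the worst case therefore has no first-order cost. The main step is to prove that the nearly optimal assignments, which can be exponentially rare, support a randomization with isotropic second moments. For constant effects, the limiting risk is a function of a spin glass ground state energy. In that case Bernoulli and complete randomization are suboptimal with every estimator, by a factor that can be arbitrarily large.

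## 1 Introduction

An experimenter who observes covariates receives two conflicting pieces of advice. Optimal design theory says to posit a model and use the single assignment with the smallest variance [13, 17]. Design-based theory says to randomize, since a fixed assignment can fail badly when the model is wrong. The conflict is usually described as a trade-off between balance and robustness [5, 12]. Covariates can also be used in the estimator, so the price of robustness can only be found by optimizing design and estimator together.

Without covariates, this joint minimax problem was solved for bounded outcomes by Sudijono, Dobriban and Tchetgen Tchetgen [25] and by Hull [14]. They find that Bernoulli randomization is optimal, and [25] asks what happens when covariates are available. We answer this question, with the sharp constant, when the number of covariates is proportional to the number of units. In this regime regression adjustment cannot fully make up for a poorly balanced assignment.

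### 1.1 Main Results

Unit $i$ has fixed real potential outcomes $Y_i(1),Y_i(0)$, and its covariates form row $i$ of $X\in\mathbb R^{n\times d}$. Let $z_i=1$ if the unit is treated and $z_i=-1$ otherwise. Put $\mu=(Y(1)+Y(0))/2$ and $\delta=(Y(1)-Y(0))/2$. We observe $Y=\mu+z\circ\delta$, where $\circ$ is the entrywise product, and we estimate $\tau=\frac2n\mathbf 1^\top\delta$.

A *procedure* consists of a design $\mathscr A$, which is the law of $z$, and an estimator $\hat\tau(z,Y)$. Both may depend on $X$. The risk $R_n=\mathbb E(\hat\tau-\tau)^2$ averages over the design only.

Let $P=I-\mathbf 1\mathbf 1^\top/n$, let $H$ be the projection onto the columns of $PX$, and let $Q=P-H$, which has rank $m=n-1-d$. The population least squares fits of $\mu$ and $\delta$ have residual and regression mean squares

$$S_1=\frac{\|Q\mu\|^2}{m},\qquad S_2=\frac{\|H\mu\|^2}{d},\qquad S_3=\frac{\|Q\delta\|^2}{m},\qquad S_4=\frac{\|H\delta\|^2}{d}.$$

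Let $\mathcal C_s$ be the set of all $(\mu,\delta)$ with $S_k\le s_k$ for $k=1,\dots,4$. The means of $\mu$ and $\delta$ are unrestricted. The residuals may be any function of $X$, and may be concentrated on a few units. We study

$$\mathfrak R_n^*=\inf_{\mathscr A,\hat\tau}\ \sup_{(\mu,\delta)\in\mathcal C_s}R_n(\mathscr A,\hat\tau).$$

**Standing assumption.** The rows of $X$ are i.i.d. Gaussian with any mean and any nonsingular covariance, and $d/n\to\gamma\in(0,1)$. The bounds are fixed, with $0<s_1\le s_2$ and $0\le s_3\le s_4$.

The last condition allows the outcomes to vary at least as much along a covariate direction as along any other. Limits in probability refer to the draw of $X$.

Let $v_n^*$ be the smallest variance that any deterministic assignment achieves when $\mu$ and $\delta$ are Gaussian with expected mean squares $s_1,\dots,s_4$. Our main result, in Section 2, is

$$\mathfrak R_n^*=(1+o_P(1))\,v_n^*. \tag{1}$$

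The right side is an average under a model that is assumed to be true. The left side is a guarantee for every population in $\mathcal C_s$.

Section 3 evaluates this risk. For constant effects, meaning $s_3=s_4=0$,

$$n\mathfrak R_n^*\ \to\ 4\left(\frac{1-\kappa(\gamma)}{s_1}+\frac{\kappa(\gamma)}{s_2}\right)^{-1}. \tag{2}$$

Here $\kappa(\gamma)<\gamma$ is the ground state energy of the random orthogonal model, and it is of order $\gamma4^{-1/\gamma}$ for small $\gamma$. Section 4 shows that Bernoulli randomization, complete randomization and ordinary rerandomization cannot beat (2) with $\gamma$ in place of $\kappa(\gamma)$, whatever estimator is used.

### 1.2 Related Work

Our formulation follows [25, 14], and like [25] we reduce the joint problem to a simpler model. We bound mean squares where those papers bound the range of the outcomes, and we work to first order. Joint minimax problems under interference are studied in [16, 31].

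Previous optimality results with covariates usually fix either the design or the estimator. Kallus [15] characterizes minimax designs for the difference in means. Harshaw, Sävje, Spielman and Zhang [12] bound the balance and robustness of the Gram–Schmidt Walk with the Horvitz–Thompson estimator. Cytrynbaum [9] obtains minimax rates for the same estimator in a superpopulation. In the other direction, [18, 22] study regression adjustment with many covariates under complete randomization.

The closest result in spirit is due to Wang and Li [29]. They show that rerandomization attains the precision of perfect balance, and stays robust, when $d$ grows slowly. In our regime perfect balance is impossible and rerandomization is suboptimal. Links between experimental design and random vector balancing appear in [27].

Our isotropy theorem is an asymptotic counterpart, for covariates, of the classical valid restricted randomizations, which are built from permutation groups [11, 4]. Its proof uses two ideas from elsewhere. Lemma 7 and the Hölder step in Lemma 8 adapt Chatterjee's proof of disorder chaos [8], with a differential inequality in the style of Latała [26, §1.4]. The final continuation step adapts Stein's interpolation argument for Markov semigroups [23]. Our lower bound uses Pinsker's device of a slightly shrunken Gaussian prior [24].

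## 2 Reduction to a Deterministic Design Problem

In the *reduced model*, $\mu$ and $\delta$ are independent Gaussian vectors with unknown constant means and covariance matrices

$$\Theta_\mu=s_1Q+s_2H,\qquad \Theta_\delta=s_3Q+s_4H.$$

This is a linear model with treatment–covariate interactions, independent errors and a $g$-prior on the slopes. Given an assignment $z$ and weights $a\in\mathbb R^n$, we always write $b=z\circ a-\mathbf 1$. Then

$$\frac2n a^\top Y-\tau=\frac2n\left(a^\top\mu+b^\top\delta\right). \tag{3}$$

The unknown means drop out exactly when $a,b\perp\mathbf 1$. The generalized least squares estimator therefore has mean squared error

$$v(z)=\frac4{n^2}\min\left\{a^\top\Theta_\mu a+b^\top\Theta_\delta b:\ a,b\perp\mathbf 1\right\},$$

with $v(z)=\infty$ if an arm is empty. Set $v_n^*=\min_z v(z)$.

The constraint $b\perp\mathbf 1$ gives $\|a\|^2=n+\|b\|^2$. This identity, and the difference in means with nearly equal arms, show that $4s_1\le nv_n^*\le 8s_2+4s_4$.

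**Theorem 1 (Characterization of the minimax risk).** *We have $n\mathfrak R_n^*-nv_n^*\to0$ in probability. The same holds if each assignment may depend on the outcomes of units assigned earlier.*

The procedure behind the upper bound also has a guarantee outside $\mathcal C_s$.

**Theorem 2 (An unbiased procedure).** *Fix $\eta>0$. With probability tending to one, there are numbers $\alpha_1,\dots,\alpha_4\ge0$ with $\sum_k\alpha_ks_k\le nv_n^*+\eta$, a design, and an estimator linear in $Y$, with the following property. For every $(\mu,\delta)\in\mathbb R^{2n}$, the estimator is exactly unbiased and*

$$nR_n\le\sum_{k=1}^4\alpha_kS_k+\frac\eta n\left(\|\mu\|^2+\|\delta\|^2\right). \tag{4}$$

The lower bound in Theorem 1 comes from using the reduced model as a prior. The difficulty is in the upper bound. The optimal assignment cannot itself be used, because under a fixed $z$ the populations $(\mu,\delta)=(cz,0)$ and $(0,c\mathbf 1)$ produce the same data.

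We need a law on nearly optimal pairs $(z,a)$ for which $\mathbb E aa^\top$ and $\mathbb E bb^\top$ are close to linear combinations of $Q$ and $H$. By (3), the risk then depends on the population essentially through its mean squares, so the worst case matches the average case. Rotation invariance does not supply such a law, because rotations do not preserve the set of assignments.

We obtain it by perturbing the covariates slightly and sampling a nearly optimal assignment for the perturbed problem. Let $G=(g_1,\dots,g_d)$ be the standard Gaussian matrix obtained by standardizing the rows of $X$, so that $H$ projects onto the columns of $PG$. Fix $B\ge1$, an integer $r$, and a smooth even function $U:\mathbb R^r\to\mathbb R$ that is bounded together with each of its derivatives.

Let $\pi_n$ be any finitely supported law on $n\times r$ matrices with entries in $[-B,B]$ and zero column sums. Assume that $\pi_n$ is invariant under row permutations. Define the Gibbs measure

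$$p_G(\sigma)\ \propto\ \pi_n(\sigma)\exp\sum_{j=1}^dU\!\left(\sigma^\top g_j/\sqrt n\right). \tag{5}$$

Write $G^\rho=\rho G+\sqrt{1-\rho^2}\,\tilde G$, where $\tilde G$ is an independent copy of $G$. Let $\|\cdot\|_*$ be the nuclear norm.

**Theorem 3 (Isotropy).** *Fix $\rho\in(0,1)$, draw $\sigma$ from $p_{G^\rho}$, and let $a$ be a fixed column of $\sigma$. Then*

$$\mathbb E\left\|\mathbb E[aa^\top\mid H]-\Lambda_a\right\|_*=o(n),\qquad \Lambda_a:=\frac{\mathbb E\|Qa\|^2}{m}Q+\frac{\mathbb E\|Ha\|^2}{d}H. \tag{6}$$

There is no smallness condition on $U$, so the theorem applies at arbitrarily low temperature. The proof expands the second moment of $a$ in Hermite polynomials of $G$. Permutation symmetry forces each fixed degree to be almost rotation equivariant, which proves (6) for small $\rho$. A chaos estimate then rules out large eigenvalues, and this allows analytic continuation to every $\rho<1$.

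**Remark (Some genericity is necessary).** Let $n$ be even and $s_2>s_1$. Fix a balanced $z_0$ and put $X'=(I-z_0z_0^\top/n)X$. Then $z_0$ balances $X'$ perfectly, so $nv_n^*(X')=4s_1$. However, $H$ changes by a matrix of rank at most two. Under the prior built from $X$, the mean squares therefore change by $O_P(1/n)$. The proof of Lemma 10 then gives $n\mathfrak R_n^*(X')\ge nv_n^*(X)-o(1)$, which is bounded away from $4s_1$ by Section 3. Thus (1) fails for $X'$.

## 3 Analysis of Minimax Risk

Let $\tilde H$ be the projection onto the columns of $G$. It is a uniformly random projection of rank $d$. Define

$$\kappa_n=\frac1n\min_{z\in\{\pm1\}^n}z^\top\tilde Hz.$$

This is the smallest fraction of an assignment vector that the covariates explain. It is also the ground state energy of the random orthogonal model of Marinari, Parisi and Ritort [19].

The main theorem of [21] gives its limit. That theorem concerns Haar conjugates $M_n$ of deterministic diagonal matrices. It assumes that their spectral measures converge to a compactly supported law $\nu$, and that their extreme eigenvalues converge to the edges of its support. It states that $n^{-1}\log(2^{-n}\sum_ze^{z^\top M_nz/2})$ converges almost surely to an explicit variational functional $\mathcal F(\nu)$.

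For $M_n=-\beta\tilde H$, this quantity is within $\log2$ of $-\beta\kappa_n/2$. Hence

$$\kappa_n\to\kappa(\gamma):=-\lim_{\beta\to\infty}\frac{2\mathcal F(\nu_\beta)}\beta,$$

where $\nu_\beta$ has mass $\gamma$ at $-\beta$ and mass $1-\gamma$ at $0$. This is our only use of [21]. Without it, the results below hold with $\kappa_n$ in place of $\kappa(\gamma)$, up to $o_P(1)$.

Define

$$\underline v(x)=4\left(\frac{1-x}{s_1}+\frac x{s_2}\right)^{-1},\qquad \overline v(x)=4\big((1-x)s_1+xs_2\big).$$

**Theorem 4 (Value of the minimax risk).** *If $s_3=s_4=0$, then $n\mathfrak R_n^*\to\underline v(\kappa(\gamma))$ in probability. For all $s_3\le s_4$,*

$$\underline v(\kappa(\gamma))-o_P(1)\le n\mathfrak R_n^*\le\overline v(\kappa(\gamma))+o_P(1).$$

**Proposition 5 (Size of $\kappa$).** *Let $t_\gamma$ solve $\mathbb P(|N(0,1)|\le t_\gamma)=2^{-1/\gamma}$. Then*

$$\frac\gamma e\,4^{-1/\gamma}\le\kappa(\gamma)\le\min\left\{\frac{\gamma t_\gamma^2}{(1-\sqrt\gamma)^2},\ \Big(1-\frac2\pi\Big)\gamma\right\}.$$

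As $\gamma\to0$ we have $t_\gamma^2\sim\frac\pi24^{-1/\gamma}$, so $\kappa(\gamma)\asymp\gamma4^{-1/\gamma}$. Perfect balance would give risk $4s_1/n$ in the reduced model. The limiting relative excess of the minimax risk over this value is thus exponentially small in the number of units per covariate.

## 4 Comparison to Standard Procedures

Call a design *weakly restricted* if $\mathscr A(z)\le e^{\epsilon_nn}\mathscr A_0(z)$ for all $z$, where $\epsilon_n\to0$ and $\mathscr A_0$ does not depend on $X$. Bernoulli and complete randomization are examples. So is rerandomization, with any criterion, that keeps the best of $e^{o(n)}$ draws or has acceptance probability $e^{-o(n)}$.

**Proposition 6 (Maximum risk).**

*(a) A weakly restricted design with any estimator has $n\sup_{\mathcal C_s}R_n\ge\underline v(\gamma)-o_P(1)$.*

*(b) Any design with equal arms, paired with the difference in means, has $n\sup_{\mathcal C_s}R_n\ge\overline v(\kappa(\gamma))-o_P(1)$.*

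For constant effects and $s_2>s_1$, both bounds strictly exceed the minimax value. Neither adjustment alone nor balance alone is enough.

The gap in (a) can be arbitrarily large. By Proposition 5, $\underline v(\kappa(\gamma))<2\pi s_1$ for every $\gamma$ and $s_2$. In contrast, $\underline v(\gamma)\to4s_1/(1-\gamma)$ as $s_2\to\infty$.

The gap also matters at moderate dimension. Take five units per covariate and $s_2=10s_1$, which corresponds to an adjusted $R^2$ of about $0.64$. Then $\kappa(0.2)<0.00101$. For any bounds on effect heterogeneity, the minimax risk is asymptotically below $1.01\cdot4s_1/n$. Every weakly restricted design has maximum risk asymptotically above $1.21\cdot4s_1/n$.

## 5 Discussion

For Gaussian covariates, the model-based and design-based approaches lead to the same optimal precision. The assignments that are nearly best under the model are varied enough that a suitable randomization among them protects against every population in $\mathcal C_s$.

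Our result is a benchmark and does not give a practical algorithm. The construction samples from a low-temperature Gibbs measure, and we do not claim that this can be done in polynomial time. It also uses the bounds $s_k$, although unbiasedness and (4) hold whether or not they are correct. Natural next questions concern non-Gaussian covariates, unbounded slopes, confidence intervals, and the best risk attainable by efficient algorithms.

## A Proofs for Section 2

Constants $c,C>0$ do not depend on $n$ and may change between lines. We use standard bounds on nets, concentration, and extreme singular values of Gaussian matrices [7, 28].

### A.1 Proof of Theorem 3

We recall some Gaussian calculus [20]. Write $F^{[k]}$ for the degree-$k$ Hermite component of $F(G)$, and put $T_\xi F=\sum_k\xi^kF^{[k]}$.

- For complex $|\xi|\le1$, the operator $T_\xi$ is an $L^2$ contraction. For $\rho\in[0,1]$, we have $T_\rho F=\mathbb E[F(G^\rho)\mid G]$.
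- For smooth $F$ with bounded derivatives, $k!\,F^{[k]}$ is the contraction of $\mathbb E\nabla^kF$ with the Hermite tensor $:\!G^{\otimes k}\!:$. Contracting any tensor $D$ with $:\!G^{\otimes k}\!:$ gives squared $L^2$ norm at most $k!\|D\|_F^2$.
- If standard Gaussian vectors $g,g'$ have correlation $t$, then $\partial_t\mathbb E[F_1(g)F_2(g')]=\mathbb E\langle\nabla F_1(g),\nabla F_2(g')\rangle$.

Put $\Sigma(G)=\sum_\sigma p_G(\sigma)aa^\top$. In the setting of the theorem, $\mathbb E[aa^\top\mid G]=T_\rho\Sigma$.

Let $\mathbb E_t$ denote expectation when $G,G'$ have correlation $t$, and $\sigma\sim p_G$ and $\sigma'\sim p_{G'}$ are conditionally independent. Define the overlap $\chi=\|\sigma^\top\sigma'\|_F/n$.

**Lemma 7.** *There is $\rho_0\in(0,1)$ such that $\mathbb E_{\rho_0}\chi^{2k}\le(Ck/n)^k$ for all $k\ge1$.*

*Proof.* Give column $j$ its own correlation $t_j$, and set $\phi(\mathbf t,\lambda)=\mathbb E_{\mathbf t}e^{\lambda n\chi^2}$ for $\lambda\ge0$. Since $U$ is even, $\phi$ is even in each $t_j$. With $\nabla_j$ the gradient in column $j$,

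$$\partial_{t_j}^2\phi=\sum_{\sigma,\sigma'}e^{\lambda n\chi^2}\,\mathbb E\left\langle\nabla_j^2p_G(\sigma),\nabla_j^2p_{G'}(\sigma')\right\rangle.$$

Let $u=U(\sigma^\top g_j/\sqrt n)$, and let a bar denote an average under $p_G$. Then

$$\frac{\nabla_j^2p_G}{p_G}=\big(\nabla u-\overline{\nabla u}\big)^{\otimes2}+\nabla^2u-\overline{\nabla^2u}-\overline{(\nabla u)^{\otimes2}}+\big(\overline{\nabla u}\big)^{\otimes2}.$$

Put $\sigma^0=\sigma$, and let $\sigma^1,\sigma^2$ be further independent draws from $p_G$. The right side is an average over $\sigma^1,\sigma^2$ of boundedly many terms $\sigma^kM(\sigma^l)^\top/n$, where each $M$ is a bounded $r\times r$ matrix.

Let $\chi_{kk'}$ be the overlap of $\sigma^k$ and $\sigma'^{k'}$. The inner product of an unprimed term with a primed term is at most $C\chi_{kk'}\chi_{ll'}\le C(\chi_{kk'}^2+\chi_{ll'}^2)$. Each of these overlaps has the same law as $\chi$. Since $ye^{\lambda nx}\le xe^{\lambda nx}+ye^{\lambda ny}$ for $x,y\ge0$, we obtain

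$$|\partial^2_{t_j}\phi|\le C\,\mathbb E_{\mathbf t}\big[\chi^2e^{\lambda n\chi^2}\big].$$

Deleting column $j$ changes $p_G(\sigma)$ by a factor of at most $e^{2\|U\|_\infty}$. So the right side changes by at most a constant factor as $t_j$ varies. Integrate from $t_j=0$, where $\partial_{t_j}\phi=0$, and sum over $j\le d<n$. Along $\mathbf t=(t,\dots,t)$, this gives

$$\partial_t\phi\le C_0\,\partial_\lambda\phi.$$

At $t=0$, the matrices $\sigma,\sigma'$ are independent and have exchangeable rows. Conditionally on the two multisets of rows, each entry of $\sigma^\top\sigma'$ is a centered linear statistic of a uniform permutation, with bounded terms. By Azuma's inequality it is sub-Gaussian with variance proxy $Cn$. Hence $\phi(0,2\lambda_0)\le C$ for some $\lambda_0>0$.

The function $t\mapsto\phi(t,2\lambda_0-C_0t)$ is nonincreasing. Taking $\rho_0=\min(\lambda_0/C_0,1/2)$ gives $\phi(\rho_0,\lambda_0)\le C$, which implies the moment bounds. ∎

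**Lemma 8.** *Fix $\rho\in(0,1)$. For $1\le k\le n$, the sum of the $k$ largest eigenvalues of $T_\rho\Sigma$ has expectation at most $Cn(k/n)^c$.*

*Proof.* Let $F(G)=\sum_\sigma p_G(\sigma)(a/\sqrt n)^{\otimes2k}$ and

$$f(t)=\sum_lt^l\,\mathbb E\|F^{[l]}\|_F^2=\mathbb E_t(a^\top a'/n)^{2k}.$$

Choose $\theta\in(0,1)$ with $\rho^2\le\rho_0^\theta$. Hölder's inequality, Lemma 7 and $f(1)\le B^{4k}$ give

$$\mathbb E\|T_\rho F\|_F^2=f(\rho^2)\le f(\rho_0)^\theta f(1)^{1-\theta}\le C^k(k/n)^{\theta k}.$$

Let $\Pi$ project onto the top $k$ eigenvectors of $T_\rho\Sigma$. Let $\mathcal N$ be a $\frac12$-net of the unit sphere of its range, with $|\mathcal N|\le5^k$. For $\sigma\sim p_{G^\rho}$, Jensen's inequality gives

$$\Big(\frac{\operatorname{tr}(\Pi\,T_\rho\Sigma)}n\Big)^k\le\mathbb E\Big[\frac{\|\Pi a\|^{2k}}{n^k}\,\Big|\,G\Big]\le4^k\sum_{x\in\mathcal N}\langle x^{\otimes2k},T_\rho F\rangle\le20^k\|T_\rho F\|_F.$$

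Take $k$th roots and then expectations. The claim follows with $c=\theta/2$. ∎

Let $\mathcal O$ be the group of orthogonal matrices fixing $\mathbf 1$. Call $\Phi(G)$ *equivariant* if $\Phi(OG)=O\Phi(G)O^\top$ for all $O\in\mathcal O$.

**Lemma 9.** *For each fixed $k$ there is an equivariant $\Phi_k$ with $\mathbb E\|\Sigma^{[k]}-\Phi_k\|_F^2\le C_k$.*

*Proof.* For $\mathbf j\in[d]^k$, let $D^{\mathbf j}=\mathbb E\nabla_{j_1}\cdots\nabla_{j_k}\Sigma\in(\mathbb R^n)^{\otimes(k+2)}$. Since $\Sigma$ is even in each column, $D^{\mathbf j}=0$ unless every value occurs an even number of times in $\mathbf j$. So we may take $k$ even, and at most $C_kn^{k/2}$ of these tensors are nonzero.

Each derivative of (5) produces a factor $n^{-1/2}$ and boundedly many bounded terms. The entries of $D^{\mathbf j}$ are therefore $O(n^{-k/2})$. They are also invariant under relabeling the units, so an entry depends only on which of its $k+2$ indices coincide. By Möbius inversion,

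$$D^{\mathbf j}=\sum_{\mathfrak p}c_{\mathfrak p}E_{\mathfrak p},\qquad |c_{\mathfrak p}|\le C_kn^{-k/2}.$$

Here $\mathfrak p$ runs over partitions of the $k+2$ positions, and $E_{\mathfrak p}$ is the indicator that the indices are constant on each block. Note that $\|E_{\mathfrak p}\|_F^2=n^{|\mathfrak p|}$.

Since $\sigma^\top\mathbf 1=0$, we have $D^{\mathbf j}=P^{\otimes(k+2)}D^{\mathbf j}$. Apply $P^{\otimes(k+2)}$ term by term. A partition with a singleton block gives zero. A pairing gives a product of copies of $P$, which is $\mathcal O$-invariant. Every other partition has at most $k/2$ blocks.

Thus $D^{\mathbf j}$ is within squared distance $C_kn^{-k/2}$ of an $\mathcal O$-invariant tensor. Substitute these invariant tensors into the formula for $\Sigma^{[k]}$ to define $\Phi_k$. It is equivariant, and summing the errors over $\mathbf j$ proves the bound. ∎

*Proof of Theorem 3.*

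*A dual formulation.* Let $\Delta=\mathbb E[aa^\top\mid H]-\Lambda_a$. Then $\Delta\mathbf 1=0$ and $\mathbb E\operatorname{tr}(\Delta Q)=\mathbb E\operatorname{tr}(\Delta H)=0$. Set

$$W=W(H)=\operatorname{sign}(\Delta)-\beta_1Q-\beta_2H,$$

where the sign is applied to the eigenvalues and $\operatorname{sign}(0)=0$. Choose the constants $\beta_1,\beta_2\in[-1,1]$ so that $\mathbb E\operatorname{tr}(WQ)=\mathbb E\operatorname{tr}(WH)=0$. Then $\|W\|_{\rm op}\le2$, $W\mathbf 1=0$, and

$$\frac1n\mathbb E\|\Delta\|_*=\psi_n(\rho),\qquad\text{where }\psi_n(\xi):=\frac1n\mathbb E\operatorname{tr}(W\,T_\xi\Sigma).$$

We hold $W$ fixed and vary $\xi$.

*Small $\xi$.* Consider the Haar average $\bar W=\int_{\mathcal O}O^\top W(OHO^\top)O\,dO$. It annihilates $\mathbf 1$ and commutes with every element of $\mathcal O$ that commutes with $H$. It is therefore a linear combination of $Q$ and $H$. Its traces against both vanish, so $\bar W=0$. For equivariant $\Phi$, rotation invariance of $G$ gives $\mathbb E\operatorname{tr}(W\Phi)=\mathbb E\operatorname{tr}(\bar W\Phi)=0$.

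By Lemma 9 and $\|W\|_F\le2\sqrt n$, the $k$th Taylor coefficient $n^{-1}\mathbb E\operatorname{tr}(W\Sigma^{[k]})$ of $\psi_n$ tends to zero for each fixed $k$. By Lemma 7,

$$\sum_k\rho_0^k\,\mathbb E\|\Sigma^{[k]}\|_F^2=\mathbb E_{\rho_0}(a^\top a')^2\le Cn.$$

So the same coefficient is at most $C\rho_0^{-k/2}$ in absolute value. Dominated convergence gives $\psi_n(\xi)\to0$ for $|\xi|<\sqrt{\rho_0}$.

*Continuation.* Fix $\rho_1\in(\rho,1)$, and order the eigenvalues of $T_{\rho_1}\Sigma$ decreasingly. Write $T_{\rho_1}\Sigma=\sum_{j\ge0}\Sigma_j$, where $\Sigma_j\succeq0$ collects the eigenvalues with index in $(2^{-j-1}n,2^{-j}n]$.

Lemma 8 gives $\mathbb E\operatorname{tr}\Sigma_j\le Cn2^{-cj}$. The total trace is at most $B^2n$, so $\|\Sigma_j\|_{\rm op}\le2^{j+1}B^2$ and $\|\Sigma_j\|_F^2\le C2^jn$.

The function $h_j(t)=n^{-1}\mathbb E\operatorname{tr}(W\,T_{e^{-t}}\Sigma_j)$ is analytic for $\operatorname{Re}t>0$ and continuous up to the boundary. By $L^2$ contraction, $|h_j|\le C2^{j/2}$ there. For real $t>0$, the operator $T_{e^{-t}}$ preserves positive semidefiniteness and expected trace, so $|h_j(t)|\le C2^{-cj}$. The three-lines theorem in the variable $\log t$ yields

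$$|h_j(t)|\le C\,2^{-cj(1-\omega)+j\omega/2},\qquad\omega=\frac2\pi|\arg t|.$$

For small $\omega$ this is summable in $j$. Hence $\psi_n(\rho_1e^{-t})=\sum_jh_j(t)$ is bounded, uniformly in $n$, on a fixed sector around the positive real axis. It tends to zero for all large real $t$. By Vitali's theorem it tends to zero throughout the sector. Taking $t=\log(\rho_1/\rho)$ completes the proof. ∎

### A.2 The Lower Bound

**Lemma 10.** *Let $Z\sim N(0,1)$ be independent of $z\sim\mathscr A$. For every $X$ with $\operatorname{rank}H=d$ and every procedure,*

$$n\sup_{\mathcal C_s}R_n\ge\mathbb E\min\left\{(1-n^{-1/4})\,n\,v(z)Z^2,\ n^{1/4}\right\}-Cn^{-1/4}.$$

*Consequently $n\mathfrak R_n^*\ge nv_n^*-o(1)$ uniformly in $X$. This consequence also holds for outcome-adaptive designs.*

*Proof.* Let $\epsilon=n^{-1/4}$. Draw $\mu$ and $\delta$ independently from centered Gaussian laws with covariances $(1-\epsilon)(\Theta_\mu+L\mathbf 1\mathbf 1^\top)$ and $(1-\epsilon)(\Theta_\delta+L\mathbf 1\mathbf 1^\top)$. By Chebyshev's inequality, they fall outside $\mathcal C_s$ with probability at most $Cn^{-1/2}$, for every $L$.

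Given $(z,Y)$, the posterior of $\tau$ is normal. By (3), its variance is $(1-\epsilon)v_L(z)$, where

$$v_L(z)=\frac4{n^2}\min_a\left\{a^\top\Theta_\mu a+b^\top\Theta_\delta b+L(\mathbf 1^\top a)^2+L(\mathbf 1^\top b)^2\right\}.$$

As $L\to\infty$, $v_L(z)$ increases to $v(z)$.

Use the bounded loss $\min\{n(\hat\tau-\tau)^2,n^{1/4}\}$. Under a normal posterior, its expectation is minimized by the posterior mean. Populations outside $\mathcal C_s$ contribute at most $Cn^{-1/4}$ to the Bayes risk. Letting $L\to\infty$ proves the display. The consequence follows because $nv_n^*$ is bounded.

For an adaptive design, the assignment probabilities are functions of the observed data and cancel from Bayes' rule. The posterior is unchanged, and we bound $v_L(z)$ below by its minimum over $z$. ∎

### A.3 The Upper Bound

We first express the optimization defining $v_n^*$ in the form (5). A *plan* is a pair $(z,V)$ with $z\in\{\pm1\}^n$ and $V=(a,w,w')\in\mathbb R^{n\times3}$, such that $a,b,w,w'\perp\mathbf 1$. The vectors $w,w'$ stand in for $Qa,Qb$. For $L\ge1$, define

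$$\operatorname{cost}=\frac1n\left(s_1\|a\|^2+(s_2-s_1)\|a-w\|^2+s_3\|b\|^2+(s_4-s_3)\|b-w'\|^2\right),$$

$$\mathcal E_G=\operatorname{cost}+\frac Ln\sum_{j=1}^d\left(1-e^{-\ell_j}\right),\qquad\ell_j=\frac{(g_j^\top w)^2+(g_j^\top w')^2}n.$$

Take $(z,a)$ attaining $v_n^*$, and put $w=Qa$ and $w'=Qb$. This *optimal plan* has all $\ell_j=0$, and its energy is $\mathcal E_G=u_n:=nv_n^*/4$. It satisfies $\|V\|_F\le(K-1)\sqrt n$ for a constant $K$ depending only on $s$. The weights in its two arms sum to $\pm n/2$, so by Cauchy–Schwarz each arm has at least $n/(4K^2)$ units.

Any two plans with the same $z$ and norms at most $K\sqrt n$ satisfy

$$|\mathcal E_G(z,V)-\mathcal E_G(z,\tilde V)|\le C\left(1+\frac{L\|G\|_{\rm op}}{\sqrt n}\right)\frac{\|V-\tilde V\|_F}{\sqrt n}. \tag{7}$$

Let $\Omega_B$ be the set of plans with $\|V\|_F\le K\sqrt n$ and all entries of $V$ in $[-B,B]$. Theorem 3 requires bounded entries. The next lemma shows that this restriction costs little.

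**Lemma 11.** *For every $L$ and $\eta>0$ there is $B$ such that $\mathbb E\min_{\Omega_B}\mathcal E_G\le\mathbb Eu_n+\eta$ for all large $n$.*

*Proof.* Fix a small $\epsilon$. Let $k=\lceil\epsilon n\rceil$ and $B=4K/\sqrt\epsilon$. In the optimal plan, let $J_\pm$ be the $k$ units of arm $\pm1$ whose rows of $V$ are longest. All other rows have norm at most $K/\sqrt\epsilon$.

Fix an $\epsilon\sqrt n$-net, of size at most $(3K/\epsilon)^{3k}$, for the $k\times3$ matrices with zero column sums and norm at most $K\sqrt n$. On each of $J_\pm$, keep the column means of $V$ and replace the centered part by its nearest net point $V_\pm$. Sums over each arm are unchanged, so the result is a plan. By (7), its expected energy is at most $\mathbb Eu_n+CL\epsilon$.

For each deterministic choice of $(J_+,J_-,V_+,V_-)$, define a *cell*. It consists of all plans with $\|V\|_F\le K\sqrt n$ that have $z=\pm1$ and centered part $V_\pm$ on $J_\pm$, and whose other rows have norm at most $K/\sqrt\epsilon$. There are at most $e^{Cn\epsilon\log(1/\epsilon)}$ nonempty cells, and the rounded plan lies in one of them.

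Fix a cell. The vectors $(\sqrt{2/k}\cos(2\pi li/k))_{i\le k}$, for $l=1,2,3$, are orthonormal and centered. Choose $O\in\mathcal O$ that acts separately on $J_+$ and $J_-$, is the identity elsewhere, and carries the columns of $V_\pm$ into the span of these three vectors.

The map $(z,V)\mapsto(z,OV)$ sends $b$ to $Ob$. The new entries on $J_\pm$ are at most $(1+\sqrt6)K\sqrt{n/k}\le B$ in absolute value, so the cell is mapped into $\Omega_B$. Also $\mathcal E_{OG}(z,OV)=\mathcal E_G(z,V)$. Since $OG$ has the law of $G$,

$$\mathbb E\min_{\rm cell}\mathcal E_G\ge\mathbb E\min_{\Omega_B}\mathcal E_G.$$

Changing one column of $G$ moves the minimum over a cell by at most $L/n$. This minimum is therefore sub-Gaussian with variance proxy $L^2/n$. The maximal inequality over cells gives

$$\mathbb E\min_{\Omega_B}\mathcal E_G\le\mathbb Eu_n+CL\epsilon+CL\sqrt{\epsilon\log(1/\epsilon)}.$$

Now take $\epsilon$ small. ∎

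**Lemma 12.** *For every $\eta\in(0,1)$ there are $B$ and random plans in $\Omega_B$, jointly distributed with $X$, such that both $a$ and $b$ satisfy (6) and, for all large $n$,*

$$\frac1n\mathbb E\left[a^\top\Theta_\mu a+b^\top\Theta_\delta b\right]\le\mathbb Eu_n+\eta.$$

*Proof.* Fix $L$ and $\rho$, to be specified below. Take $B$ from Lemma 11 with $\eta/4$ in place of $\eta$.

For each $z$, choose an $\epsilon\sqrt n$-net of the plans in $\Omega_B$ with that assignment. The union of these nets has at most $C_\epsilon^n$ points. Let $\pi^0$ be the law of a uniform point of the union after a uniform relabeling of the units. A relabeled net is still a net. So every plan in $\Omega_B$ has $\pi^0$-mass at least $C_\epsilon^{-n}$ within distance $\epsilon\sqrt n$, among plans with the same $z$.

Let $p_G\propto\pi^0e^{-\beta n\mathcal E_G}$. Nonnegativity of relative entropy and (7) give

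$$\sum p_G\,\mathcal E_G\le-\frac1{\beta n}\log\sum\pi^0e^{-\beta n\mathcal E_G}\le\min_{\Omega_B}\mathcal E_G+C\epsilon\Big(1+\frac{L\|G\|_{\rm op}}{\sqrt n}\Big)+\frac{\log C_\epsilon}\beta.$$

Draw the plan from $p_{G^\rho}$. Taking $\epsilon$ small and then $\beta$ large, we obtain

$$\mathbb E\,\mathcal E_{G^\rho}\le\mathbb Eu_n+\eta/2. \tag{8}$$

The law of $\sigma=(a,b,w,w')$ has the form (5). Its entries are bounded by $B+1$, the law $\pi_n$ is induced by $\pi^0e^{-\beta n\operatorname{cost}}$, and $U(x)=\beta L\,e^{-x_3^2-x_4^2}$. Theorem 3 therefore gives (6) for $a$ and $b$.

It remains to bound $Hw$ and $Hw'$. For the rest of this proof, constants depend only on $s$ and $\gamma$, and $\ell_j$ is computed from $G^\rho$. By (8), $\mathbb E\sum_j(1-e^{-\ell_j})\le Cn/L$.

Adding column $j$ to the Gibbs measure reweights it by a decreasing function of $\ell_j$. By Chebyshev's association inequality, this can only decrease the mean of $\ell_j+\ell_j^2$. Without that column, the plan is independent of it. Hence $\mathbb E(\ell_j+\ell_j^2)\le C$. Since $\ell^2\le(1-e^{-\ell})(\ell+\ell^2)$, Cauchy–Schwarz gives $\mathbb E\sum_j\ell_j\le CnL^{-1/2}$.

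The matrix $G-\rho G^\rho$ is independent of $G^\rho$ and of the plan, and its entries are i.i.d. $N(0,1-\rho^2)$. Therefore $\mathbb E\|G^\top w\|^2\le Cn^2(L^{-1/2}+1-\rho)$. With probability tending to one, the smallest singular value of $PG$ is at least $c\sqrt n$. Since $w\perp\mathbf 1$, it follows that

$$\mathbb E\|Hw\|^2\le Cn\left(L^{-1/2}+1-\rho\right)+o(n).$$

The same bound holds for $w'$. Finally, $\|Ha\|\le\|a-w\|+\|Hw\|$ and its analogue for $b$ give

$$a^\top\Theta_\mu a+b^\top\Theta_\delta b\le n\operatorname{cost}+C\sqrt n\left(\|Hw\|+\|Hw'\|\right).$$

Combine this with (8). The claim follows if $L$ was chosen large and $\rho$ close to one. ∎

The approximation (6) allows a few directions of very large variance, and the adversary could use them. The next lemma removes them.

**Lemma 13.** *Take the plans of Lemma 12 and fix $\epsilon>0$. With probability tending to one, there is a law for $(\tilde z,\tilde a)\in\{\pm1\}^n\times\mathbb R^n$, depending on $H$, under which $\tilde a$ and $\tilde b=\tilde z\circ\tilde a-\mathbf 1$ satisfy*

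$$\mathbb E\tilde a=\mathbb E\tilde b=0,\qquad\mathbb E\tilde a\tilde b^\top=0,\qquad\mathbb E\tilde a\tilde a^\top\preceq\Lambda_a+2\epsilon I,\qquad\mathbb E\tilde b\tilde b^\top\preceq\Lambda_b+2\epsilon I.$$

*Proof.* Expectations in this proof are conditional on $H$. By (6) and Lemma 14, all $o(\cdot)$ terms below can be taken deterministic on an event whose probability tends to one. Put $\Gamma_a=\Lambda_a+\epsilon I$ and $\Gamma_b=\Lambda_b+\epsilon I$. Both have bounded operator norm.

*Removing bad directions.* The eigenvectors of $\mathbb Eaa^\top-\Lambda_a$ with eigenvalue above $\epsilon$ span a space $\mathcal W\subset\mathbf 1^\perp$ of dimension $o(n)$. Let $\Pi$ project onto $H\mathcal W+Q\mathcal W$. This space contains $\mathcal W$, and $\Pi$ commutes with $\Gamma_a$. So $a'=(I-\Pi)a$ satisfies

$$\mathbb Ea'a'^\top\preceq\Gamma_a,\qquad\mathbb E\|a-a'\|^2\le\operatorname{tr}(\Pi\Lambda_a)+\|\mathbb Eaa^\top-\Lambda_a\|_*=o(n).$$

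Define $b'$ in the same way, and then subtract its mean, whose squared norm is at most $\|\Gamma_b\|_{\rm op}$. The corresponding two bounds hold for $b'$, and $\mathbb Eb'=0$.

By Markov's inequality, there is a set $J$ of $o(n)$ units, determined by $H$, such that

$$\mathbb E(a_i-a_i')^2+\mathbb E(b_i-b_i')^2=o(1)\quad\text{uniformly in }i\notin J. \tag{9}$$

*Rerandomizing the exceptional units.* Let $M_a=(\Gamma_a)_{\cdot J}\big((\Gamma_a)_{JJ}\big)^{-1}$, and define $M_b$ likewise. By Lemma 14, the principal submatrix of $\Gamma_a$ on $J\cup\{i\}$ is within $o(1)$ of $(n^{-1}\operatorname{tr}\Lambda_a+\epsilon)I$, uniformly in $i$. The analogous statement holds for $\Gamma_b$.

Hence the rows of $M_a$ and $M_b$ outside $J$ have norm $o(1)$. Also $(\Gamma_a)_{JJ}\succeq I$ for large $n$, because $\|a\|^2\ge n$ implies $\operatorname{tr}\Lambda_a\ge n$.

Draw fresh independent uniform signs $\zeta\in\{\pm1\}^J$, and set

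$$a''=a'+M_a(\zeta-a'_J),\qquad b''=b'-M_bb'_J.$$

Then $a''_J=\zeta$, $b''_J=0$ and $\mathbb Eb''=0$. Because the other rows of $M_a$ and $M_b$ are small, (9) also holds for $(a'',b'')$. Moreover,

$$\mathbb Ea''a''^\top\preceq\Gamma_a-M_a(\Gamma_a)_{JJ}M_a^\top+M_aM_a^\top\preceq\Gamma_a,$$

and similarly $\mathbb Eb''b''^\top\preceq\Gamma_b$.

*Returning to an assignment.* For $i\in J$, put $\tilde z_i=\tilde a_i=\zeta_i$. For $i\notin J$, independently set $\tilde z_i=-z_i$ with probability $q\le\frac12$, and $\tilde z_i=z_i$ otherwise. Let $q_i\in\{q,1-q\}$ be the probability of the realized choice, and put

$$\tilde a_i=\frac{a_i''+\tilde z_i(1+b_i'')}{2q_i}.$$

Given all earlier randomness, the pairs $(\tilde a_i,\tilde b_i)$ are independent with means $(a_i'',b_i'')$.

When $\tilde z_i=-z_i$, the numerator equals $e_i:=(a_i''-a_i)-z_i(b_i''-b_i)$. Otherwise it equals $2a_i''-e_i$. Both conditional variances are therefore at most $C(qa_i''^2+e_i^2/q)$. By (9), this bound has expectation at most $Cq(B^2+1)+o(1)/q$, which is below $\epsilon$ for small fixed $q$ and large $n$. This proves the two matrix inequalities and $\mathbb E\tilde b=0$.

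Finally, multiply $(\tilde z,\tilde a)$ by one independent uniform sign. This leaves $\tilde b$ unchanged and makes $\mathbb E\tilde a$ and $\mathbb E\tilde a\tilde b^\top$ vanish. ∎

*Proof of Theorems 1 and 2.* Estimators may use auxiliary randomness. Averaging it out given the assignment preserves linearity and bias, and cannot increase risk.

*The unbiased procedure.* Use the assignment $\tilde z$ and the estimator $\frac2n\tilde a^\top Y$. By (3) and Lemma 13, it is unbiased and

$$nR_n\le\sum_k\alpha_kS_k+\frac{8\epsilon}n\left(\|\mu\|^2+\|\delta\|^2\right),\qquad\alpha=\frac4n\mathbb E\left(\|Qa\|^2,\|Ha\|^2,\|Qb\|^2,\|Hb\|^2\right). \tag{10}$$

By Lemma 12, $\sum_k\alpha_ks_k\le n\mathbb Ev_n^*+4\eta$.

*Unrestricted means.* Define

$$\hat y_\pm=\pm\frac2n\sum_{\tilde z_i=\pm1}\tilde a_iY_i,\qquad N_\pm=\pm\frac2n\sum_{\tilde z_i=\pm1}\tilde a_i=1+\frac1n\mathbf 1^\top(\tilde b\pm\tilde a).$$

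The unbiased estimator is $\hat y_+-\hat y_-$. By Lemma 13, both $N_\pm$ are within $n^{-1/4}$ of one with probability $1-O(n^{-1/2})$. Condition the design on this event, and use the estimator $\hat y_+/N_+-\hat y_-/N_-$.

The error of this estimator is unchanged by adding constants to $\mu$ and $\delta$, so we may take both to be centered. Then $\tau=0$ and $\hat y_\pm=n^{-1}(\tilde b\pm\tilde a)^\top(\mu\pm\delta)$. Each $\hat y_\pm$ has second moment $O(1/n)$, uniformly on $\mathcal C_s$. Conditioning and normalizing therefore increase the risk by $o(1/n)$.

Since $\eta$ and $\epsilon$ are arbitrary, (10) and Lemma 10 give

$$nv_n^*-o(1)\le n\mathfrak R_n^*\le n\mathbb Ev_n^*+o_P(1).$$

The variable $nv_n^*-n\mathbb Ev_n^*$ is bounded and has mean zero. The last display shows that its positive part tends to zero in probability, so it tends to zero in $L^1$. This proves Theorem 1. Together with (10), it also proves Theorem 2. ∎

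## B Proofs for Section 3

*Proof of Theorem 4.* Feasible weights satisfy $a\perp\mathbf 1$ and $a^\top z=n$. By Cauchy–Schwarz,

$$v(z)\ge4\left(\frac{\|Qz\|^2}{s_1}+\frac{\|Hz\|^2}{s_2}\right)^{-1}, \tag{11}$$

with equality when $\Theta_\delta=0$.

We have $I-Q=\tilde H+xx^\top$, where $x$ is the unit vector along $(I-\tilde H)\mathbf 1$. So every $z$ satisfies

$$\|Qz\|^2\le n(1-\kappa_n),\qquad\|Qz\|^2+\|Hz\|^2\le n. \tag{12}$$

Since $s_1\le s_2$, this gives $nv_n^*\ge\underline v(\kappa_n)$.

Let $z^*$ be a uniformly chosen minimizer of $z^\top\tilde Hz$, and let $y=(I-\tilde H)z^*$. The laws of $z^*$ and $y$ are invariant under coordinate sign changes. Thus $\mathbf 1^\top z^*$ and $\mathbf 1^\top y$ are $O_P(\sqrt n)$. Also $\|(I-\tilde H)\mathbf 1\|^2/n\to1-\gamma$, so $x^\top z^*=O_P(1)$. Hence

$$\|Qz^*\|^2=n(1-\kappa_n)+O_P(1),\qquad\|Hz^*\|^2=n\kappa_n+O_P(1).$$

If $\Theta_\delta=0$, equality in (11) gives $nv(z^*)=\underline v(\kappa_n)+o_P(1)$.

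In general, the difference-in-means weights at $z^*$ have $\|a-z^*\|=\|b\|=O_P(1)$. So $nv(z^*)\le\overline v(\kappa_n)+o_P(1)$. Now apply Theorem 1. ∎

*Proof of Proposition 5.* For fixed $z$ and $t<d/n$, the tail bound for random projections [10] gives $\mathbb P(z^\top\tilde Hz\le tn)\le(etn/d)^{d/2}$. A union bound over the $2^n$ assignments proves the lower bound.

For the first upper bound we use the sharp threshold of the symmetric binary perceptron [3, 30, 1]; see also [2, Proposition 1.3]. It states that if $t>t_\gamma$, then with probability tending to one some $z$ has $\|G^\top z\|_\infty\le t\sqrt n$. For this $z$,

$$z^\top\tilde Hz\le\frac{dt^2n}{\lambda_{\min}(G^\top G)}.$$

Since $\lambda_{\min}(G^\top G)/n\to(1-\sqrt\gamma)^2$, the bound follows.

For the second upper bound we use Gaussian rounding, as in [6]. Let $z=\operatorname{sign}((I-\tilde H)g)$ with $g$ an independent standard Gaussian vector, and write $h_i=\tilde H_{ii}$. The arcsine formula and $u\arcsin u\ge u^2$ give

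$$\mathbb E_g\,z^\top\tilde Hz\le d-\frac2\pi\sum_{i\ne j}\frac{\tilde H_{ij}^2}{\sqrt{(1-h_i)(1-h_j)}}.$$

We have $\sum_{j\ne i}\tilde H_{ij}^2=h_i(1-h_i)$, and $\max_i|h_i-\gamma|\to0$ in probability. The right side is therefore $(1-2/\pi)\gamma n+o_P(n)$. ∎

## C Proofs for Section 4

*Proof of Proposition 6.* (a) Fix $\eta\in(0,\gamma)$, and call $z$ *atypical* if $\|Hz\|^2<(\gamma-\eta)\|Pz\|^2$. A fixed $z$ is atypical with probability at most $e^{-cn}$ for large $n$ [10]. The expected $\mathscr A$-mass of the atypical assignments is thus at most $e^{(\epsilon_n-c)n}\to0$.

For every other $z$, (11) gives $nv(z)\ge\underline v(\gamma-\eta)$. Apply Lemma 10 and let $\eta\to0$.

(b) Take $\delta=0$. Draw $Q\mu$ and $H\mu$ independently and uniformly from the spheres $S_1=s_1$ and $S_2=s_2$. With equal arms, the difference in means has $a=z$. By (3) and (12), $n$ times its average risk is at least

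$$\frac4n\min_{z\perp\mathbf 1}z^\top\Theta_\mu z\ge\overline v(\kappa_n).\qquad∎$$

## D Miscellaneous Lemmas

**Lemma 14.** *If $k_n=o(n)$, then in probability*

$$\max_{|J|\le k_n}\Big(\|H_{JJ}-\gamma I\|_{\rm op}+\|Q_{JJ}-(1-\gamma)I\|_{\rm op}\Big)\to0.$$

*Proof.* Let $x$ be a fixed unit vector supported on $J$. Then $1-k_n/n\le\|Px\|^2\le1$, and $x^\top Hx/\|Px\|^2$ has the $\mathrm{Beta}(d/2,m/2)$ law. For fixed $\eta>0$ and large $n$, it follows that $\mathbb P(|x^\top Hx-\gamma|>\eta)\le2e^{-cn}$.

Take a $\frac14$-net of the unit sphere of $\mathbb R^J$ for every $J$. These nets contain $e^{o(n)}$ points in total, so a union bound proves the claim for $H$. The claim for $Q=P-H$ follows from $\|P_{JJ}-I\|_{\rm op}\le k_n/n$. ∎
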